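# The Density Threshold of Inductive Scheduling Is Exactly 47/60

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive Scheduling (IS) is a polynomial-time pinwheel scheduler that Jones and Modiano introduced to build link schedules for wireless backhaul. It inherits a density guarantee of 0.7 from the double-integer test of Chan and Chin, and it was conjectured to schedule every vector of density at most 5/6. We disprove the conjecture and determine the true threshold. With the test as Jones and Modiano state it, where each entry may be rounded to either base, IS schedules every integer vector of density at most 47/60 ≈ 0.783. No larger constant is valid, because IS rejects (3,4,5,n) although this vector is schedulable for n ≥ 8. The test alone can fail below density 0.77, so the inductive step strictly improves the worst case. The proof uses no computer search and reduces to tables of elementary inequalities.

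## I. Introduction

A wireless backhaul network can promise hard deadlines by bounding the time between consecutive activations of each link [1], [2]. Links that share a receiver must take turns, so each node has to solve a pinwheel scheduling problem. An admission controller therefore needs to know how heavily it can load a node before its scheduler may fail. The usual measure of load is the density, which is the sum of the reciprocals of the inter-scheduling times.

There is a long line of work on density guarantees. Holte et al. [3] introduced the problem and showed that density 1/2 suffices. Chan and Chin raised this to 2/3 [4] and then to 0.7 with the double-integer scheduler $S_{xy}$ [5]. Fishburn and Lagarias reached 3/4 [6]. Kawamura proved the optimal bound 5/6 [7], and Fujiwara et al. extended it to real periods [8]. The last two proofs fold a vector to bounded size and then use thousands of computer-generated schedules.

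Jones and Modiano [1] proposed IS, which needs no such library and can be written into their utility maximization program. It alternates the $S_{xy}$ test with a step that removes the most urgent task. The only density guarantee they give is the inherited 0.7. On the basis of more than two million random vectors, they conjectured that IS reaches 5/6 [1, Conjecture 1].

In this work we show that the threshold of IS is exactly 47/60. The extremal family is small, and most of the work lies in proving that nothing sparser defeats the algorithm. The main idea is a tension between the two parts of IS. To defeat the test at low density, a vector must keep its entries mostly large. To stay dense after a removal step, it must lose a great deal to rounding, which requires small entries. We show that no vector of density at most 47/60 can do both. Averaging over bases, which we use below, is in the spirit of [4], and a shifted density similar to ours appears in [7].

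The rest of the paper proceeds as follows. Section II defines the algorithm. Section III gives the vectors that it rejects. Section IV derives inequalities from a failed test, and Section V uses them to prove the guarantee. The numerical tables are in the Appendix.

## II. System Model

Let $\boldsymbol k=(k_0,\dots,k_{M-1})$ be a vector of positive integers in increasing order, with smallest entry $p=k_0$. It is *schedulable* if one task can be served per slot so that task $v_i$ appears in every $k_i$ consecutive slots. We write

$$\rho(\boldsymbol k)=\sum_i\frac1{k_i},\qquad \rho^+(\boldsymbol k)=\sum_i\frac1{k_i+1},\qquad \theta=\frac{47}{60}.$$

**The test.** Choose positive integers $x$ and $y$, called *bases*, and split the entries into two classes, one for each base. An entry $k$ in the class of $x$ must satisfy $k\ge x$, and it is rounded down to the largest $2^\alpha x\le k$. The other class is treated likewise. The *load* of a class is the sum of $2^{-\alpha}$ over its entries, and its *cost* is $\lceil\text{load}\rceil/\text{base}$. The vector *passes* if, for some choice, the two costs sum to at most 1.

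This is condition (24) of [1]. The exponents must be nonnegative, since otherwise the unschedulable vector (2,3,12) would pass. Our guarantee uses the freedom to choose the class of each entry, so it need not hold for an implementation that fixes the classes by a simpler rule.

**The removal step.** The map $\Phi$ deletes the smallest entry $p$, called the *pivot*, and replaces every other entry $k$ by $k-\lceil k/p\rceil$. IS *accepts* $\boldsymbol k$ if one of $\boldsymbol k,\Phi\boldsymbol k,\Phi^2\boldsymbol k,\dots$ passes, and *rejects* it otherwise. The empty vector passes. A vector with a zero entry has infinite density and is rejected.

### A. Preliminary Results

**Lemma 1** ([5], [1, Lemma 4]). *A vector that passes is schedulable. If $\Phi\boldsymbol k$ is schedulable, then so is $\boldsymbol k$.*

For the second statement, insert the deleted task every $p$ slots. Any $k$ consecutive slots then contain at least $k-\lceil k/p\rceil$ old slots. This argument works for any choice of pivot. It follows that IS accepts only schedulable vectors, and that stopping once the density exceeds 1, as in [1], does not change its answer.

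## III. Limits of Inductive Scheduling

**Theorem 1.** *IS rejects every vector consisting of 3, 4, 5 and at least one further entry, where all further entries are at least 5. This holds in whatever order the pivots are chosen. Consequently, for every $M\ge4$, IS rejects schedulable vectors of length $M$ with density arbitrarily close to 47/60.*

*Proof.* We first show that the test fails. If 3, 4 and 5 share a class, they round to (3,3,3) or (2,4,4). Both have density 1 and leave no room for a further entry. Otherwise both classes are nonempty, so each must cost less than 1 and both bases are at least 2.

Suppose 3 shares its class with exactly one of 4 and 5. This class must have base 3 and load exactly 2. The other class then holds all remaining entries at cost at most 1/3. Its base is at most 5, so the base is at least 3 and the load is at most 1. But the entry 4 or 5 already has load 1 there, and a further entry does not fit.

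Suppose instead that 4 and 5 share a class without 3. Before the further entries are added, both loads are integers and the costs are at least 1/3 and 1/2. A further entry raises the first cost to at least 2/3 or the second to at least 3/4. In either case the total exceeds 1.

Any removal step leaves at least three entries, two of which are 2 and 3. Such a vector is unschedulable. A slot of a third task must have the task with entry 2 on both sides, which leaves three consecutive slots without the task with entry 3. By Lemma 1, no later iterate passes.

Finally, the cycle $(v_0,v_1,v_2,v_0,v_3,v_1,v_0,v_2)$ schedules (3,4,5,8), a standard example [7]. Sharing the slots of $v_3$ round-robin schedules $(3,4,5,n,\dots,n)$ whenever $n\ge8(M-3)$. The density is $47/60+(M-3)/n$. ∎

In particular, (3,4,5,21) refutes the conjecture. The experiments in [1] drew entries no larger than $3M-1$, which excludes this vector. The test on its own fails at still lower density.

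**Lemma 2.** *For $n\ge9$, the vector $(3,5,8,9,n)$, of density $277/360+1/n$, fails the test.*

*Proof.* If 3, 5, 8 and 9 share a class, they round to (3,3,6,6) or (2,4,8,8) and leave no room. Otherwise both bases are at least 2, and the class of 3 costs 1/3, 1/2 or 2/3.

In the first two cases 3 is alone. The other class then costs at least $1,1,3/4,4/5$ for bases $2,3,4,5$, which is too much.

In the last case the class of 3 has base 3 and load at most 2, and the other class costs at most 1/3. If 5 is with 3, the other class holds $8,9,n$ and costs at least 3/8. If not, 5 must be alone in its class, and $3,8,9,n$ have load above 2. ∎

## IV. Consequences of a Failed Test

For real $t,k>0$, let $\nu_t(k)=2^{-\alpha}$, where $\alpha\in\mathbb Z$ is defined by $2^\alpha t\le k<2^{\alpha+1}t$. Let

$$N(t)=\sum_i\nu_t(k_i).$$

The function $N$ is nondecreasing and satisfies $N(2t)=2N(t)$. For integers $t$, put $c_t=\lceil N(t)\rceil$ and $f_t=c_t-t-1$, so that $N(t)>t+f_t$.

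**Lemma 3.** *If $\boldsymbol k$ fails the test, then for all integers $1\le x\le p$ and $x\le y\le2x$,*

$$\frac{c_y-c_x}{x}+\frac{2c_x-c_y}{y}>1. \tag{1}$$

*Proof.* Let $a=c_y-c_x$ and $b=2c_x-c_y$, both nonnegative. It suffices to form two classes with loads at most $a$ and $b$.

Give each entry the weight $\nu_x(k)\le1$. An entry has type X if $\nu_y(k)=2\nu_x(k)$, and type Y if $\nu_y(k)=\nu_x(k)$. The total weights of the two types are $X=N(y)-N(x)$ and $Y=2N(x)-N(y)$. The only entries smaller than $y$ are the type X entries of weight 1. Since the weights are powers of two, any collection whose total is at least an integer $m$ has a set of heaviest members with total exactly $m$.

If $X\le a$, give base $y$ type Y entries of total weight $\min\{Y,b\}$. The remaining load is at most $\max\{X,N(x)-b\}\le a$.

If $X>a$, note that $X<a+1$, so at most $a$ type X entries have weight 1. Give base $x$ the heaviest type X entries, of total weight $a$. All other entries are at least $y$, and their load is $N(y)-2a\le b$. ∎

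**Lemma 4.** *If $\boldsymbol k$ fails the test, then $f_t\ge0$ for $1\le t<2p$, and the following rules hold.*

- *(R1) For $x\le p$ and $1\le d<x$, we have $f_{x+d}\ge\lfloor (x-d)(d-1-f_x)/d\rfloor$.*
- *(R2) For all $t$, we have $f_{t+1}\ge f_t-1$ and $f_{2t}\ge2f_t$.*
- *(R3) $f_{p+1}\ge f_p$.*

*Proof.* With $y=x+d$, inequality (1) rearranges to $d(f_y+1)>(x-d)(d-1-f_x)$, which gives (R1). Rule (R2) follows from monotonicity and $N(2t)=2N(t)$. The entry $p$ contributes 1 to $N(p)$ and 2 to $N(p+1)$, which gives (R3).

Taking $y=x$ in (1) shows that $f_x\ge0$ for $x\le p$. For $t=p+d$, use (R1) if $d>f_p$ and (R2) otherwise. ∎

We next convert these bounds into bounds on density. Define

$$w_t=\frac1{t(t+1)},\qquad H_q=\sum_{t=q}^{2q-1}\frac1{t+1},\qquad S_q=\sum_{t=q}^{2q-1}w_tf_t.$$

**Lemma 5.** *For every integer $1\le q\le p$,*

$$\rho^+(\boldsymbol k)>H_q+S_q. \tag{2}$$

*If $p\ge3$ and $\boldsymbol k$ fails the test, then also*

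$$\rho^+(\boldsymbol k)>\frac{\ln2}{2\sqrt2-2}-\frac{1+1/\sqrt2}{p+1}. \tag{3}$$

*Proof.* For real $\kappa>0$, the integral $\int_q^{2q}\nu_t(\kappa)t^{-2}\,dt$ does not depend on $q$. Taking $q=\kappa/2$ shows that it equals $1/\kappa$. For integers $u\le2p$ and $k\ge p$, we have $\nu_u(k)=\nu_u(\kappa)$ whenever $k\le\kappa<k+1$. Letting $\kappa\to k+1$ and summing over the entries gives, for real $1\le q\le p$,

$$\int_q^{2q}\frac{N(\lfloor t\rfloor)}{t^2}\,dt\le\rho^+(\boldsymbol k). \tag{4}$$

For integer $q$, this and $N(t)>t+f_t$ give (2).

Now let $q=(p+1)/\sqrt2$. For $q\le s<p+1$, apply (1) with $x=\lfloor s\rfloor$ and $y=\lfloor\sqrt2s\rfloor$. Since $x>s-1$ and $y>\sqrt2(s-1)$, we get

$$(c_y-c_x)+\frac{2c_x-c_y}{\sqrt2}>s-1.$$

Using $c_t<N(t)+1$, this implies

$$(\sqrt2-1)\Big(N(x)+\frac{N(y)}{\sqrt2}\Big)>s-1-\frac1{\sqrt2}.$$

Divide by $s^2$ and integrate over $s$. The left side becomes $\sqrt2-1$ times the integral in (4), and (3) follows. ∎

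The constant in (3) exceeds 0.8367. Thus the conjecture of [1] does hold when every entry is at least 510, and its failure is caused by smaller entries.

## V. The Density Guarantee

**Theorem 2.** *IS accepts every vector of positive integers with density at most 47/60.*

The proof occupies this section. Suppose the theorem is false, and let $\boldsymbol k$ be a shortest rejected vector with $\rho(\boldsymbol k)\le\theta$. Then $p\ge2$ and $\boldsymbol k$ fails the test. Its iterates are shorter and are also rejected, so

$$\rho(\Phi^j\boldsymbol k)>\theta\qquad\text{for } j\ge1. \tag{5}$$

### A. Rounding Loss

Fix $j$ removal steps with pivots $p_0=p,p_1,\dots,p_{j-1}\ge2$. Let $\varphi(k)$ be the image of an entry $k$ after these steps. Put $\Pi_i=\prod_{h<i}(1-1/p_h)$ and $\Pi=\Pi_j$.

Step $i$ sends a value $u$ to $(1-1/p_i)(u-\eta_i)$, where $\eta_i=((-u)\bmod p_i)/(p_i-1)\in[0,1]$. Hence

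$$\varphi(k)=\Pi\,(k-\delta(k)),\qquad \delta(k)=\sum_{i<j}\frac{\eta_i}{\Pi_i}. \tag{6}$$

Suppose the pivots are *consecutive*, meaning $p,p-1,\dots,p-j+1$, and let $v=k\bmod p$. Induction on $j$ gives $\varphi(k)=(p-j)\lfloor k/p\rfloor+\max\{v-j,0\}$, and therefore

$$\delta(k)=\min\Big\{v,\ \frac{j(p-v)}{p-j}\Big\}\le j. \tag{7}$$

Define the *loss* of an entry by

$$\ell(k)=\frac{\Pi}{\varphi(k)}-\frac1k=\frac{\delta(k)}{k(k-\delta(k))}.$$

Let $A$ be a prefix of $\boldsymbol k$ with at least $j$ entries, and let $R$ be the remaining entries. Combining (5) with $\rho(R)\le\theta-\rho(A)$ gives

$$\sum_{k\in R}\ell(k)>\Lambda:=\Pi\Big(\theta-\sum_{j\le i<|A|}\frac1{\varphi(k_i)}\Big)-\big(\theta-\rho(A)\big). \tag{8}$$

Take $A=(p)$ and $j=1$, so that $\Lambda=(1-\theta)/p$. Here $\ell(p)=0$, and $\ell(k)\le\frac1{k(k-1)}\le\frac{p+2}{p}w_k$ for $k>p$. Since $\rho-\rho^+=\sum_iw_{k_i}$, we obtain

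$$\rho^+(\boldsymbol k)<U_p:=\theta-\frac1{p(p+1)}-\frac{13}{60(p+2)}. \tag{9}$$

Note that $U_p$ increases with $p$. Lemma 5 bounds $\rho^+$ from below and (9) bounds it from above. For most values of $p$ the two bounds already conflict.

### B. Reduction to Eight Patterns

**Lemma 6.** *The smallest entry satisfies $p\le10$.*

*Proof.* For $p\ge31$, the right side of (3) exceeds $\theta$. For $27\le p\le30$, it exceeds $0.7757>U_{30}$. For $11\le p\le26$, Appendix A combines the rules of Lemma 4 linearly to give the following bounds, each of which contradicts (2) and (9).

| Range of $p$ | $q$ | $H_q+S_q$ exceeds | $U_p$ is below |
|---|---|---|---|
| 11–12 | 9 | 0.76153 | 0.76145 |
| 13–16 | 10 | 0.76800 | 0.76762 |
| 17–26 | 13 | 0.77473 | 0.77418 |

∎

A *pattern* $Q$ is a multiset of integers in $(p,2p]$. A collection $R$ of entries *dominates* $Q$ if

$$\sum_{k\in R}\nu_t(k)>|Q|+\#\{s\in Q:s\le t\}\qquad\text{for all integers } p\le t\le2p.$$

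An entry $k\in[p,2p)$ contributes 1 to the left side when $t\le k$, and 2 otherwise. So if $k+1\in Q$, we can delete $k$ from $R$ and $k+1$ from $Q$ without losing domination.

**Lemma 7.** *We have $p\ne10$. If $p=6$, then $S_6\ge5/66$. If $p\in\{4,5,7,8,9\}$, then $\boldsymbol k$ dominates one of the following patterns with subscript $p$.*

- $P_4=(5,6,6,8)$
- $P_{5a}=(6,6,7,8,10)$, $P_{5b}=(6,7,7,8,8)$, $P_{5c}=(6,8,9,10,10,10)$
- $P_{7a}=(8,9,9,9,10,11,12)$, $P_{7b}=(8,9,10,11,12,12,14,14)$
- $P_8=(9,10,11,12,12,14,14,16,16)$
- $P_9=(10,11,12,12,13,14,15,16,18,18)$

*Proof.* By (2) and (9), $S_p<U_p-H_p$. Appendix B splits into cases on $f_p,f_{p-1},f_{p-2}$. In each case it lists the lower bounds $f_t\ge\hat f_t$ that Lemma 4 gives for $p\le t<2p$. For $p=6$, every case gives $S_6\ge5/66$. For the other values of $p$, all but eight cases contradict $S_p<U_p-H_p$.

In each of these eight cases, put $n_t=t+\hat f_t$ and $n_{2p}=2n_p$. Then $N(t)>n_t$ for $p\le t\le2p$. This says that $\boldsymbol k$ dominates the pattern with $n_s-n_{s-1}$ copies of each $s$, and these are the patterns listed. ∎

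### C. Eliminating the Patterns

Let $A$ be a prefix of $\boldsymbol k$, and suppose the remaining entries $R$ dominate a nonempty pattern $Q$. For $k\ge p$, let $k^+=2^\alpha s$ be the least number above $k$ with $s\in Q$ and integer $\alpha\ge0$. Put

$$b(k)=\frac1k-\frac1{k^+},\qquad \Delta=\theta-\rho(A)-\rho(Q).$$

Call positive weights $\omega_s$ on the distinct values of $Q$ *admissible* if they are nonincreasing in $s$ and the last is at least half the first.

**Lemma 8.** *We have $\sum_{k\in R}b(k)<\Delta$. Moreover, let $r$ and $\varepsilon_s$ be such that the weights $(r-\varepsilon_s)/s$ are admissible and $r\ge0$. If every $k\in R$ satisfies*

$$\frac{\delta(k)\,k^+}{k-\delta(k)}\le r(k^+-k)+\varepsilon_sk,\qquad\text{where }k^+=2^\alpha s, \tag{10}$$

*then*

$$\sum_{k\in R}\ell(k)<B:=r\Delta+\sum_{s\in Q}\frac{\varepsilon_s}{s},$$

*where the last sum counts multiplicities.*

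*Proof.* Let $s_1<\dots<s_m$ be the values of $Q$, with admissible weights $\omega_1,\dots,\omega_m$. Put $\omega_{m+1}=\omega_1/2$ and $\lambda_h=\omega_h-\omega_{h+1}\ge0$.

If $k^+=2^\alpha s_i$, then $\nu_{s_h}(k)$ equals $2^{-\alpha}$ for $h<i$ and $2^{1-\alpha}$ for $h\ge i$. Hence $\sum_h\lambda_h\nu_{s_h}(k)=2^{-\alpha}\omega_i$. Summing the domination inequalities at $t=s_h$ with multipliers $\lambda_h$ gives

$$\sum_{k\in R}2^{-\alpha}\omega_s>\sum_{s\in Q}\omega_s, \tag{11}$$

where on the left $\alpha$ and $s$ are determined by $k^+=2^\alpha s$.

Taking $\omega_s=1/s$ and using $\rho(R)\le\theta-\rho(A)$ proves the first claim. Condition (10) is equivalent to $\ell(k)\le r/k-(r-\varepsilon_s)/k^+$. Summing this over $R$ and applying (11) with $\omega_s=(r-\varepsilon_s)/s$ proves the second. ∎

Appendix C lists 21 certificates. Each specifies a prefix $A$, a pattern, a number of steps $j$, multipliers $r$ and $\varepsilon_s$, and a set $E$ of exceptional entries. The pattern $Q$ is obtained by deleting $a+1$ for each entry $a$ of $A$.

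Let $u$ be the last entry of $A$. In each certificate $B<\Lambda$, and (10) holds for every $k\ge u$ outside $E$. By (8) and Lemma 8, $R$ must contain an element of $E$. If $E$ is empty, this is a contradiction.

If $E$ is nonempty, then *the next entry of $\boldsymbol k$ lies in $E$*. Indeed, $E$ is an interval starting at $u$ or $u+1$. When it starts at $u+1$, the certificate has $b(u)+b(e)\ge\Delta$ for all $e\in E$, so $R$ cannot contain both $u$ and an element of $E$.

The prefixes that the certificates allow are therefore as follows.

- For $p=5$, pattern $P_{5c}$ is impossible, and the other two patterns force (5,6,7) or (5,7).
- For $p=7$, the prefix must be (7,8,9).
- For $p=8$, it must be (8,9,10,11), (8,9,11) or (8,10,11,11).
- For $p=9$, it must be (9,10,11) or (9,11).

Each of these prefixes has a certificate with $E=\emptyset$. Thus $p\notin\{5,7,8,9\}$. For $p=4$, the certificate forces $k_1=5$.

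### D. The Remaining Cases

**Case $p=6$.** Lemma 7 and (2) give $\rho^+>H_6+5/66=271/360-1/42$. Hence $\sum_{i\ge1}w_{k_i}<11/360$.

Suppose no entry equals 7, and take $j=1$. Then $\ell(k)\le\frac76w_k$, because $\delta\le4/5$ for $8\le k\le12$ and $\delta\le1$ always. The total loss is below $77/2160$, whereas $\Lambda=78/2160$.

Suppose some entry equals 7. Then $k_1=7$, since $w_6+w_7>11/360$. For $A=(6,7)$ and $j=2$, equation (7) gives $\ell(k)\le3w_k$. The total loss is below $3(11/360-1/56)<0.039$, whereas $\Lambda>0.048$. Both possibilities contradict (8).

**Case $p=4$.** Take $A=(4,5)$ and $j=2$. Then $Q=(6,8)$, $\Delta=1/24$ and $\Lambda=7/120$. No entry equals 6, because $b(6)=\Delta$.

Here $\delta(k)=0,1,2,1$ for $k\equiv0,1,2,3\pmod4$, and $4$ divides $k^+$ for $k\ge7$. Considering $k^+-k=1$, $k^+-k=2$ and $k^+-k\ge3$ in turn shows that $\ell(k)\le\frac43b(k)$ for every $k\ge7$ except 10. For that entry, $\ell(10)=\frac43b(10)+1/360$. If $R$ contains no 5 and at most one 10, the total loss is below $1/18+1/360=\Lambda$, a contradiction.

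So $R$ contains a 5 or two 10s, and these contribute equally to $N$. After removing them, the other entries have density at most 2/15 and dominate the pattern (8). As in Lemma 8, their values of $b$ sum to less than $2/15-1/8=1/120$, so each is at least 15. Thus $\boldsymbol k$ begins with (4,5,5) or (4,5,10,10).

The pivots that remove these prefixes are 4,3,2 and 4,3,4,3. In the first case $\varphi(k)=\lfloor k/4\rfloor$. In the second, $\varphi(k)=2\lfloor k/8\rfloor$, plus 1 if $k\equiv7\pmod8$. In both, $\varphi(k)\ge2k/11$ for $k\ge15$. The resulting iterate has density at most $11/15$, contradicting (5).

**Case $p=3$.** The other entries have density at most 9/20. Suppose none equals 4. One step gives $1/\varphi(k)\le5/(3k)$, except that $k=7$ exceeds this by 1/84. With at most two 7s, the iterate has density at most $3/4+2/84<\theta$. With three 7s, the entries other than 3 and 7 have density at most 3/140. Since $\nu_3(k)<6/k$, this gives $N(3)\le5/2+18/140<3$, so $\boldsymbol k$ passes. Four 7s would exceed the density bound.

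Suppose instead that 4 occurs, so the entries other than 3 and 4 have density at most 1/5. If 5 occurs, then $\boldsymbol k=(3,4,5)$, which passes with base 3. Otherwise two steps give $\varphi(k)=\lfloor k/3\rfloor$. Here $1/\varphi(k)\le11/(3k)$ for $k\ge6$, except that $k=8$ exceeds this by 1/24. There is at most one 8, so the iterate has density at most $11/15+1/24<\theta$.

**Case $p=2$.** The other entries have density at most 17/60, so each is at least 4 and satisfies $\lfloor k/2\rfloor\ge2k/5$. The first iterate has density at most $17/24<\theta$.

Every value of $p$ leads to a contradiction, which proves Theorem 2. ∎

## VI. Conclusion

We showed that IS accepts every vector of density at most 47/60, and that this constant cannot be increased. An admission controller built on IS can therefore replace the schedulability constraint by the sufficient condition $\rho\le47/60$, but not by any larger density bound. The removal step gives a real worst-case gain, since the test alone fails at densities approaching $277/360$. Closing the remaining gap of 1/20 to the optimal bound requires changing the test or the removal step itself, because no order of pivots accepts the vectors of Theorem 1.

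## Appendix

### A. Linear Combinations for Lemma 6

For $11\le p\le16$ we have $f_{10}\ge1$. Otherwise (R1) gives $(f_{10},\dots,f_{19})\ge(0,0,4,4,4,4,3,2,1,0)$, and then $H_{10}+S_{10}>0.772>U_{16}$.

Each inequality below, with two exceptions, follows from (R1) with $x$ equal to its smaller index. One substitutes $f_x=0,1,2,\dots$ and uses $f_t\ge0$. The inequality $2f_{10}+f_{14}\ge5$ also uses $f_{10}\ge1$. The exceptions are $2f_{12}+f_{16}\ge6$ and $2f_{14}+f_{18}\ge6$, which follow from $f_8+f_{12}\ge3$ and $f_9+f_{14}\ge3$ by (R2).

Multipliers are in units of $10^{-6}$.

| $q=9$ | Mult. | $q=10$ | Mult. | $q=13$ | Mult. |
|---|---|---|---|---|---|
| $2f_9+f_{12}\ge4$ | 2012 | $2f_{10}+f_{14}\ge5$ | 3490 | $3f_{13}+2f_{18}\ge11$ | 954 |
| $f_9+f_{13}\ge3$ | 5494 | $f_{10}+f_{15}\ge4$ | 2100 | $f_{13}+f_{19}\ge5$ | 2631 |
| $f_9+f_{14}\ge3$ | 1592 | $2f_{11}+f_{15}\ge5$ | 2060 | $4f_{14}+3f_{20}\ge18$ | 428 |
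| $2f_{10}+f_{14}\ge5$ | 3169 | $f_{11}+f_{16}\ge4$ | 1610 | $f_{14}+f_{21}\ge6$ | 2164 |
| $f_{10}+f_{15}\ge4$ | 2752 | $f_{11}+f_{17}\ge4$ | 1830 | $2f_{15}+f_{20}\ge8$ | 1095 |
| $2f_{11}+f_{15}\ge5$ | 1414 | $2f_{12}+f_{16}\ge6$ | 2060 | $f_{15}+f_{22}\ge6$ | 1976 |
| $f_{11}+f_{16}\ge4$ | 1477 | $f_{12}+f_{18}\ge5$ | 2290 | $4f_{16}+3f_{23}\ge21$ | 603 |
| $f_{11}+f_{17}\ge4$ | 3267 | $2f_{13}+f_{17}\ge6$ | 1430 | $f_{16}+f_{24}\ge7$ | 1264 |
| $2f_{12}+f_{16}\ge6$ | 2199 | $f_{13}+f_{19}\ge5$ | 2630 | $3f_{17}+2f_{24}\ge16$ | 201 |
| | | $2f_{14}+f_{18}\ge6$ | 630 | $f_{17}+f_{25}\ge7$ | 1538 |

In each combination, the total coefficient of $f_t$ is at most $w_t$. Hence $S_9\ge0.095399$, $S_{10}\ge0.099230$ and $S_{13}\ge0.100446$ in the respective ranges of $p$. Finally, $H_9>0.666139$, $H_{10}>0.668771$ and $H_{13}>0.674285$.

### B. Cases for Lemma 7

Each case fixes an initial part of $(f_p,f_{p-1},f_{p-2})$, where "2+" means at least 2. The cases are exhaustive because $0\le f_{t-1}\le f_t+1$.

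The digit string lists the bounds $\hat f_p,\dots,\hat f_{2p-1}$. It is obtained by applying (R1) to each exactly specified value, and then (R2), (R3) and $f_t\ge0$. The last column gives the resulting lower bound on $10^5S_p$, or the pattern if the case survives. The second column is $10^5(U_p-H_p)$, rounded up.

| $p$ | Limit | Case | Bounds | Result |
|---|---|---|---|---|
| 4 | 6270 | 0 | 0010 | $P_4$ |
| | | 1+ | 1100 | 8333 |
| 5 | 7342 | 0,0 | 01110 | $P_{5a}$ |
| | | 0,1 | 00121 | $P_{5b}$ |
| | | 1+ | 11000 | $P_{5c}$ |
| 6 | not used | 0,0 | 012210 | 7694 |
| | | 0,1 | 002221 | $S_6\ge5/66$ |
| | | 1,0 | 111110 | $S_6\ge5/66$ |
| | | 1,1+ | 110121 | 7853 |
| | | 2+ | 221000 | 9722 |
| 7 | 8270 | 0,0 | 0222210 | 8974 |
| | | 0,1 | 0022221 | $P_{7a}$ |
| | | 1,0 | 1221110 | 9093 |
| | | 1,1 | 1111121 | $P_{7b}$ |
| | | 1,2 | 1101143 | 9053 |
| | | 2+,0 | 2221000 | 9480 |
| | | 2+,1+ | 2210021 | 9291 |
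| 8 | 8491 | 0 | 00333210 | 8498 |
| | | 1,0 | 12222110 | 9252 |
| | | 1,1 | 11112121 | $P_8$ |
| | | 1,2,0 | 22112143 | 11652 |
| | | 1,2,1 | 11112143 | 9152 |
| | | 1,2,2+ | 11014343 | 10624 |
| | | 2,0 | 22221110 | 10000 |
| | | 2,1 | 22111121 | 9226 |
| | | 2,2+ | 22101143 | 10254 |
| | | 3+ | 33210000 | 10075 |
| 9 | 8639 | 0 | 003433210 | 9114 |
| | | 1,0 | 133322210 | 11286 |
| | | 1,1 | 111222221 | $P_9$ |
| | | 1,2,0 | 222222243 | 12173 |
| | | 1,2,1 | 111222243 | 9395 |
| | | 1,2,2+ | 110224343 | 10006 |
| | | 2,0 | 233321110 | 11504 |
| | | 2,1,0 | 222211121 | 9342 |
| | | 2,1,1+ | 221212121 | 9060 |
| | | 2,2+ | 221011143 | 8691 |
| | | 3+,0 | 333321000 | 11831 |
| | | 3+,1+ | 332100021 | 9278 |
| 10 | 8742 | 0 | 0044443210 | 10382 |
| | | 1,0 | 1343332210 | 11754 |
| | | 1,1 | 1122332221 | 8963 |
| | | 1,2 | 1102332243 | 8792 |
| | | 2,0 | 2343322110 | 11919 |
| | | 2,1 | 2222222121 | 9410 |
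| | | 2,2 | 2211122143 | 8854 |
| | | 2,3 | 2210122165 | 9416 |
| | | 3,0 | 3343321110 | 12461 |
| | | 3,1+ | 3321011121 | 8790 |
| | | 4+ | 4432100000 | 10164 |

### C. Certificates for Section V-C

The quantities $\Delta$, $B$ and $\Lambda$ are in units of $10^{-5}$. The first two are rounded up and the last is rounded down. Where two values appear, they refer to patterns $a$ and $b$. Any $\varepsilon_s$ not specified is zero.

| $A$ | $j$ | $r$ | $\varepsilon_s$ | $E$ | $\Delta$ | $B$ | $\Lambda$ |
|---|---|---|---|---|---|---|---|
| 4 | 1 | 0.7 | | 5 | 7500 | 5250 | 5416 |
| 5 ($P_{5c}$) | 1 | 0.8 | $\varepsilon_8=.023$, others .004 | ∅ | 4723 | 4230 | 4333 |
| 5 | 1 | 0.6 | $\varepsilon_6=.055$, $\varepsilon_7=\varepsilon_8=.016$ | 6,7 | 4881, 4762 | 4274, 3715 | 4333 |
| 5,6 | 2 | 1.8 | all .017 | 7 | 2500, 2381 | 5166, 4954 | 5333 |
| 5,6,7 | 3 | 5.4 | | ∅ | 715, 596 | 3858, 3215 | 3952 |
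| 5,7 | 2 | 1.6 | $\varepsilon_6=.044$, $\varepsilon_7=\varepsilon_8=.024$ | ∅ | 3096, 2977 | 6029, 5748 | 6085 |
| 7 | 1 | 0.75 | $\varepsilon_9=.004$, $\varepsilon_{10}=.031$, others .007 | 8 | 3291, 2894 | 3033, 2805 | 3095 |
| 7,8 | 2 | 2.3 | | 9 | 1902, 1505 | 4373, 3460 | 4404 |
| 7,8,9 | 3 | 5 | | ∅ | 791, 394 | 3951, 1967 | 4325 |
| 8 | 1 | 0.8 | $\varepsilon_{12}=.004$ | 9,10 | 3291 | 2699 | 2708 |
| 8,9 | 2 | 1.845 | | 10,11 | 2179 | 4021 | 4027 |
| 8,9,10 | 3 | 3 | $\varepsilon_{14}=.02$ | 11 | 1270 | 4096 | 4236 |
| 8,9,10,11 | 4 | 6.5 | | ∅ | 513 | 3330 | 3535 |
| 8,9,11 | 3 | 3 | | ∅ | 1422 | 4265 | 4725 |
| 8,10 | 2 | 1.7 | | 11 | 2381 | 4048 | 4140 |
| 8,10,11 | 1 | 0.55 | $\varepsilon_{10}=.013$, $\varepsilon_{14}=.008$ | 11 | 1624 | 1138 | 1139 |
| 8,10,11,11 | 3 | 3.2 | | ∅ | 866 | 2771 | 2817 |
| 9 | 1 | 0.815 | all .0044 | 10,11 | 2602 | 2405 | 2407 |
| 9,10 | 2 | 2.17 | $\varepsilon_{15}=.002$ | 11 | 1693 | 3687 | 3703 |
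| 9,10,11 | 3 | 4.34 | | ∅ | 936 | 4059 | 4090 |
| 9,11 | 2 | 1.6 | $\varepsilon_{12}=.0025$, $\varepsilon_{13}=.068$, $\varepsilon_{14}=.03$, others .0015 | ∅ | 1845 | 3759 | 3761 |

Admissibility and the condition on $b(u)+b(e)$ are checked by substitution. It remains to reduce (10) to finitely many values of $k$.

In all but five rows the pivots are consecutive, and (7) gives $\delta\le\bar\delta=j$. For the other five rows, (6) gives the following bounds.

| $A$ | Pivots | $\bar\delta$ |
|---|---|---|
| 5,7 | 5,5 | 9/4 |
| 8,9,11 | 8,7,7 | 73/21 |
| 8,10 | 8,8 | 15/7 |
| 8,10,11,11 | 8,8,7 | 169/49 |
| 9,11 | 9,9 | 17/8 |

If $p$ divides $k+1$, then (6) or (7) improves the bound to $\delta\le\bar\delta-(p-2)/(p-1)$ in every row. There are three ranges to consider.

1. For $k\ge32$ with $k^+-k\ge2$, condition (10) follows from $34\bar\delta/(32-\bar\delta)\le2r$, which holds in every row.
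2. For $k\ge72$ with $k^+=k+1$, replace $\delta$ by its bound. In the last row, use the cutoff 383 in place of 72. Use the improved bound when $p\in\{4,8\}$ or $s=2p$, since $p$ then divides $k+1$. The left side of (10) now decreases in $k$ and the right side does not, so it suffices to substitute the cutoff.
3. The remaining values are those with $k<32$ and those of the form $2^\alpha s-1$ below the cutoff. These are evaluated directly from (6) or (7).

For example, take $A=(8,9)$, so that $Q=(11,12,12,14,14,16,16)$. When $k^+-k\ge2$, the bound $\delta\le2$ already gives (10). When $k^+=k+1$ and $k\equiv7\pmod8$, we have $\delta=1/3$. Outside $E$, this leaves $k=13,21,27,43$. The left side of (10) then equals $7/6$, $11/10$, $35/19$ and $55/31$, all below $r=1.845$.

## References

[1] N. Jones and E. Modiano, "Utility maximization in wireless backhaul networks with service guarantees," arXiv:2601.01630, 2026.

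[2] N. Jones and E. Modiano, "Optimal slicing and scheduling with service guarantees in multi-hop wireless networks," arXiv:2404.08637, 2024.

[3] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. 22nd Hawaii International Conference on System Sciences*, 1989, pp. 693–702.

[4] M. Y. Chan and F. Chin, "Schedulers for larger classes of pinwheel instances," *Algorithmica*, vol. 9, pp. 425–462, 1993.

[5] M. Y. Chan and F. Y. L. Chin, "General schedulers for the pinwheel problem based on double-integer reduction," *IEEE Transactions on Computers*, vol. 41, no. 6, pp. 755–768, 1992.

[6] P. C. Fishburn and J. C. Lagarias, "Pinwheel scheduling: Achievable densities," *Algorithmica*, vol. 34, pp. 14–38, 2002.

[7] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," *PNAS*, vol. 123, no. 32, e2530214123, 2026. Preliminary version in STOC 2024.

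[8] H. Fujiwara, G. Gutowski, K. Ouchi, and A. Wolff, "A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling," arXiv:2611.10624, 2026.
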